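# A Two-Thirds Law for Estimating Gaussian Graphical Models with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entrywise guarantees for a sparse precision matrix usually require small degrees, small row sums, or more observations than nonzero entries. We ask what can be learned when only the total number $s$ of nonzero entries is restricted and the eigenvalues are bounded. We construct a symmetric estimator, computed from column-wise $\ell_1$-penalized quadratic problems, whose max-norm error is at most of order $\sqrt{\log p/n}\,(1+s\log p/n)$. It needs no irrepresentability condition and no bound on the degrees. When the average degree is bounded, this rate is minimax up to logarithmic factors. For every $s\ge 2p$, the sample size needed for consistency is $\min\{p,s^{2/3}\}$, up to subpolynomial factors. An oracle that knows the graph can estimate any entry once $n\gg s^{1/2}$, so the price of not knowing the graph can be polynomial.

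**Key words and phrases:** Bias correction, conditional independence, Gaussian graphical model, hub, max norm, minimax rate.

## 1. Introduction

Suppose that we observe $n$ independent copies of $\mathbf X\sim N_p(\mathbf 0,\Sigma^*)$, where $p\ge2$. The zeros of the precision matrix $\Theta^*=(\Sigma^*)^{-1}=(\theta^*_{ij})$ are the missing edges of the conditional independence graph. A max-norm error bound for an estimator of $\Theta^*$ therefore tells us which edges can be reported safely.

Yin, Song and Zou (2024) asked for an estimator that is symmetric, easy to compute, and justified without strong structure conditions beyond sparsity. Their simple graph maker (SGM) removes the irrepresentability condition of the graphical lasso (Ravikumar et al. (2011)). Its guarantee still depends on the largest number $d$ of nonzero entries in a row and on the largest absolute row sum $M$. A single hub can make $d=p$ and $M\asymp\sqrt p$, even in a well-conditioned tree.

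Hubs cause a real difficulty. The entry joining two hubs is a partial covariance between two variables, each of which has more relevant predictors than there are observations. In general, neither regression can be estimated consistently. Does the sparsity of the rest of the graph still determine that entry?

We show that it does, and we find the exponent at which it stops doing so. Let $s$ be the number of nonzero entries of $\Theta^*$, including the diagonal, and assume bounded eigenvalues.

1. Two explicit corrections of the SGM pilot estimator give max-norm consistency when $n\gg s^{2/3}\log p$, whatever the degrees.
2. For $s\asymp p$, the error of this estimator is minimax up to logarithmic factors.
3. For any $s\ge 2p$, no method is consistent when $n$ is polynomially smaller than $\min\{p,s^{2/3}\}$.

Section 2 defines the estimator and compares it with earlier work. Section 3 states the theory, and Section 4 gives examples. All proofs are in the appendix.

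## 2. Methodology

### 2.1. Notation

Vector norms are written $|v|_1$, $|v|_2$ and $|v|_\infty$, and $e_j$ is the $j$th coordinate vector. For a matrix $A$, let $\|A\|_{\max}=\max_{ij}|a_{ij}|$ and $\|A\|_1=\sum_{ij}|a_{ij}|$. Its spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$.

Let $\mathcal G(p,s,\kappa)$ be the class of symmetric $p\times p$ matrices with at most $s$ nonzero entries and with eigenvalues in $[1/\kappa,\kappa]$. To cover approximate sparsity, define
$$s_\lambda=\sum_{i,j}\min\{1,|\theta^*_{ij}|/\lambda\},$$
so that $s_\lambda\le s$. Put $\lambda_0=\sqrt{\log p/n}$. In the upper bounds, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation.

### 2.2. The twice-corrected estimator

Split the sample into four parts of size $m=\lfloor n/4\rfloor$, with uncentered sample covariance matrices $\hat\Sigma_1,\dots,\hat\Sigma_4$. The pilot estimator $\hat\Theta_0=[\hat w_1\cdots\hat w_p]$ has columns
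$$\hat w_a\in\operatorname*{argmin}_w F_a(w),\qquad F_a(w)=\tfrac12w^T\hat\Sigma_1w-e_a^Tw+\lambda|w|_1. \tag{2.1}$$
This is the pilot of Yin, Song and Zou (2024) without its ridge term. It is based on the D-trace loss of Zhang and Zou (2014) and can be computed by coordinate descent.

We form two matrices from the pilot. The symmetric matrix $K$ keeps, for each pair $\{i,j\}$, whichever of the two pilot entries is smaller in absolute value, as in Cai, Liu and Luo (2011). The matrix $W$ has the rescaled columns $w_a=\hat w_a/(\hat\Sigma_2\hat w_a)_a$. The twice-corrected estimator is $\hat\Theta^{\rm TC}=(\tilde\Theta+\tilde\Theta^T)/2$, where
$$\tilde\Theta=W+W^T-W^T\hat\Sigma_3W+(I-\hat\Sigma_3W)^TK(I-\hat\Sigma_4W). \tag{2.2}$$
If one of these steps is undefined, we set $\hat\Theta^{\rm TC}=I$.

The construction comes from the identity
$$\Theta^*=W+W^T-W^T\Sigma^*W+R^T\Theta^*R,\qquad R=I-\Sigma^*W. \tag{2.3}$$
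Ordinary debiasing drops the last term, which can be of constant order at a hub. We estimate it, and the remaining bias satisfies
$$\|R^T(K-\Theta^*)R\|_{\max}\le\|R\|_{\max}^2\,\|K-\Theta^*\|_1. \tag{2.4}$$
We prove that $\|R\|_{\max}\lesssim\lambda$ even when columns of the pilot are inconsistent, and that $\|K-\Theta^*\|_1\lesssim\lambda s$. The bias is thus at most of order $s\lambda^3$, which explains the exponent $2/3$.

### 2.3. Comparison with related estimators

The benchmark for entrywise estimation is Ren et al. (2015). Under bounded eigenvalues, they obtain the max-norm rate $\sqrt{\log p/n}+d\log p/n$ and prove its optimality when $p$ is polynomially larger than $d^2$. This bound is better than ours when $d$ is small, but gives no consistency when $d\ge n$. The results of Cai, Liu and Luo (2011) and Loh and Wainwright (2017) also restrict every row. Work on debiased regression allows one of the two relevant regressions to be much less sparse than the other, or even dense (Javanmard and Montanari (2018); Bellec and Zhang (2022); Bradic, Fan and Zhu (2022)). Here both may be dense.

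Under total sparsity, Rothman et al. (2008) prove the Frobenius rate $\sqrt{s\log p/n}$. This implies entrywise consistency for $n\gg s\log p$, and hence only for $n>p$. We know of no earlier result giving entrywise consistency over $\mathcal G(p,2p,\kappa)$ with $n\le p^{1-\epsilon}$.

A diagonal entry of $\Theta^*$ is the reciprocal of a residual variance. With a known design covariance, this variance can be estimated for $n\gg\sqrt p$ without sparse coefficients (Dicker (2014); Verzelen and Gassiat (2018)). With an unrestricted design covariance, consistency fails for $p\ge n^{1+\epsilon}$ (Verzelen and Gassiat (2018); see also Kong and Valiant (2018)). The first step in the proof of Theorem 4 rederives that phenomenon in a form we need. The new step is to make the hard instances sparse.

Several tools are borrowed. The first three terms of (2.2) have the form of the desparsified estimator of Janková and van de Geer (2015). The last term is a second-order correction in the spirit of Robins et al. (2008). Our analysis of the pilot is related to the leave-one-out arguments of Javanmard and Montanari (2018) and Celentano, Montanari and Wei (2023). Priors with matching moments are a standard device; see Cai and Low (2011).

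## 3. Theory

Throughout this section, the eigenvalues of $\Theta^*$ lie in $[1/\kappa,\kappa]$. We start with two standard facts.

**Proposition 1.** *Let $\hat\Sigma$ be one of the four sample covariance matrices, and let $\lambda_0\le c$. Each of the following statements holds with probability at least $1-p^{-10}$.*

*(a) For given vectors $u$ and $v$, $|u^T(\hat\Sigma-\Sigma^*)v|\le C\lambda_0|u|_2|v|_2$.*

*(b) For all $v$ simultaneously, $|v^T(\hat\Sigma-\Sigma^*)v|\le\frac12v^T\Sigma^*v+C\lambda_0^2|v|_1^2$.*

The first theorem concerns the pilot. It assumes no sparsity.

**Theorem 1.** *There are constants $A_0$ and $c_0$, depending only on $\kappa$, such that the following holds for $A_0\lambda_0\le\lambda\le c_0$. With probability at least $1-p^{-2}$, the problems (2.1) have solutions, and any solutions satisfy*
$$|\hat w_a|_2\le C,\qquad |(\Sigma^*\hat w_a)_a-1|\le\tfrac14,\qquad \max_{j\ne a}|(\Sigma^*\hat w_a)_j|\le8\lambda$$
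*for all $a$, together with $\|\hat\Theta_0-\Theta^*\|_1\le C\lambda s_\lambda$.*

The optimality conditions control $\hat\Sigma_1\hat w_a$. The point of Theorem 1 is that this control passes to $\Sigma^*\hat w_a$ off the diagonal, even for a hub. It leads to the main upper bound.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-1/p$,*
$$\|\hat\Theta^{\rm TC}-\Theta^*\|_{\max}\le C\lambda(1+\lambda^2s_\lambda).$$
*In particular, for $\lambda=A_0\lambda_0$, the error is at most*
$$\delta_n=C\sqrt{\frac{\log p}{n}}\Big(1+\frac{s\log p}{n}\Big)$$
*with this probability, for every $\Theta^*\in\mathcal G(p,s,\kappa)$.*

**Remark 1.** On the same event, the graph $\{(i,j):i\neq j,\ |\hat\theta^{\rm TC}_{ij}|>\delta_n\}$ has no false edge and contains every edge with $|\theta^*_{ij}|>2\delta_n$. The other edges may be arbitrarily weak. This matters because, under bounded eigenvalues, most edges at a large hub must be weak.

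Call $\delta>0$ *undetectable* in a class if every test of $\theta^*_{12}=0$ against $|\theta^*_{12}|\ge\delta$ has maximal type I and type II error probabilities that sum to at least $1/2$. In that case, every estimator of $\theta^*_{12}$ errs by at least $\delta/2$ with probability at least $1/4$, in the worst case over the class.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $s\ge2p$ and $\kappa\ge2$, the level*
$$c\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac pn\Big)\Big\}$$
*is undetectable in $\mathcal G(p,s,\kappa)$.*

Thus, when $2p\le s=O(p)$, the minimax max-norm error is $\min\{1,n^{-1/2}+sn^{-3/2}\}$ up to logarithmic factors. The next theorem shows that the boundary $s\approx n^{3/2}$ persists for denser graphs.

**Theorem 4.** *For every $\epsilon>0$, there are $c_\epsilon>0$ and $n_\epsilon$ with the following property. If $n\ge n_\epsilon$, $\kappa\ge2$, $p\ge n^{1+\epsilon}$ and $s\ge p+n^{3/2+\epsilon}$, then $c_\epsilon$ is undetectable in $\mathcal G(p,s,\kappa)$.*

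**Remark 2.** For $n\ge2p$, the unbiased multiple of the inverse sample covariance matrix has max-norm error $O_P(\lambda_0)$. Together with Theorems 2 and 4, this shows that the sample size needed for entrywise consistency is
$$\min\{p,s^{2/3}\}^{1+o(1)}\qquad\text{for every } s\ge2p .$$

**Proposition 2.** *Suppose that $\Theta^*\in\mathcal G(p,s,\kappa)$ has known support and that $n\ge C\sqrt s$. Then some estimator satisfies $\max_{ij}E(\hat\theta_{ij}-\theta^*_{ij})^2\le C\sqrt s/n$.*

**Remark 3.** Take $s=2p$ and $p^{1/2}\ll n\le p^{2/3}$. An oracle that knows the graph estimates each entry consistently, while no procedure based on the data alone does so uniformly. In this range, no choice of penalty can mimic the oracle over the whole class.

## 4. Examples

**A star.** Let $X_1\sim N(0,1)$ and $X_j=(p-1)^{-1/2}X_1+\varepsilon_j$ for $j\ge2$, with independent standard normal errors. Then $s=3p-2$ and $\theta^*_{11}=2$. Suppose that $p\ge n$ and $\lambda=A_0\lambda_0\to0$. With probability tending to one, $\hat w_1$ is a multiple of $e_1$. The pilot and its first-order correction then both converge to $1$ at entry $(1,1)$. The last term of (2.2) supplies the missing unit when $n\gg p^{2/3}\log p$.

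**Power-law degrees.** Suppose that the $j$th largest degree is of order $(p/j)^{1/(\gamma-1)}$, where $2<\gamma<5/2$. Then $s\asymp p$. The degree-based bound requires $n\gg p^{1/(\gamma-1)}\log p$. Theorem 2 requires only $n\gg p^{2/3}\log p$.

**A phenotype as a hub.** Let $\mathbf Z\mid Y\sim N(bY,\Omega^{-1})$, where $Y$ is standard normal, $\Omega$ is sparse with bounded eigenvalues, and $b$ is any vector of bounded norm. Adjoining $Y$ adds only one row and one column to $\Omega$. Theorem 2 therefore applies to the residual variance and all coefficients in the regression of $Y$ on $\mathbf Z$. Those coefficients may be dense, and $\Omega$ may have hubs of its own.

## 5. Conclusion

For well-conditioned Gaussian graphical models, the total number of nonzero entries is enough to control the entrywise error, and the critical sample size is $\min\{p,s^{2/3}\}$. The exponent $2/3$ is attained by the SGM pilot followed by a few matrix products.

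The results leave the logarithmic factors open, as well as the exact rate in the consistent regime when $s\gg p$. The tuning constant depends on $\kappa$. Like the SGM, the estimator is symmetric but need not be positive definite.

## Appendix

### A.1. Proofs of the upper bounds

We omit the stars on $\Theta^*$ and $\Sigma^*$, and write $\theta_a$ for column $a$ of $\Theta$.

**Proof of Proposition 1.** Part (a) is Bernstein's inequality for products of Gaussian variables.

For (b), let $\mathcal T=\{v:v^T\Sigma v\le1,\ \lambda_0|v|_1\le c'\}$. The set $\Sigma^{1/2}\mathcal T$ lies in the unit ball and has Gaussian width at most $Cc'\sqrt n$. By the matrix deviation inequality (Vershynin (2018, Section 9.1)),
$$\sup_{v\in\mathcal T}\big|(v^T\hat\Sigma v)^{1/2}-(v^T\Sigma v)^{1/2}\big|\le C(c'+u/\sqrt n)$$
with probability at least $1-2e^{-u^2}$. Take $c'$ and $u/\sqrt n$ to be small constants. Then $|v^T(\hat\Sigma-\Sigma)v|\le1/2$ on $\mathcal T$, and (b) follows by homogeneity. ∎

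**Proof of Theorem 1.** Write $\hat\Sigma=\hat\Sigma_1$ and $\|v\|^2=v^T\hat\Sigma v$. We work on the event where Proposition 1(b) holds and, for all $a$,
$$\|\hat\Sigma-\Sigma\|_{\max}\le C\lambda_0,\qquad |\hat\Sigma\theta_a-e_a|_\infty\le\lambda/2,\qquad \|\theta_a\|\le C .$$
The constants below do not depend on $A_0$, which we take large.

*Step 1: size.* For every $w$,
$$e_a^Tw=\theta_a^T\hat\Sigma w+(e_a-\hat\Sigma\theta_a)^Tw\le C\|w\|+\tfrac\lambda2|w|_1 .$$
Hence $F_a(w)\le0$ implies $\|w\|^2+\lambda|w|_1\le C\|w\|$. Using Proposition 1(b) for the last bound, we get
$$\|w\|\le C,\qquad |w|_1\le C/\lambda,\qquad |w|_2\le C. \tag{A.1}$$
Since $F_a(0)=0$, the function $F_a$ attains its minimum on every linear subspace, and each minimizer satisfies (A.1).

The optimality condition for $\hat w_a$ is
$$\hat\Sigma\hat w_a-e_a+\lambda\hat z=0,\qquad \hat z\in\partial|\hat w_a|_1. \tag{A.2}$$
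It gives $|(\Sigma\hat w_a)_a-1|\le\lambda+C\lambda_0|\hat w_a|_1\le\lambda+C/A_0\le1/4$.

*Step 2: support.* Suppose that $w$ satisfies (A.1) and that $\hat\Sigma w-h+\lambda z=0$, where $z\in\partial|w|_1$ and $|h|_2\le C$. Let $k$ be the size of the support of $w$. By Proposition 1(b), a unit vector $v$ with this support has $\|v\|\le C(1+\lambda_0\sqrt k)$. Multiplying the equation by $v=\operatorname{sign}(w)/\sqrt k$ gives $\lambda\sqrt k\le C(1+\lambda_0\sqrt k)$. Thus $k\le C/\lambda^2$.

If $\Delta$ is the difference of two such vectors, then $\lambda_0^2|\Delta|_1^2\le CA_0^{-2}|\Delta|_2^2$. Proposition 1(b) then yields
$$\|\Delta\|^2\ge\tfrac14\Delta^T\Sigma\Delta. \tag{A.3}$$

*Step 3: population residuals.* Fix $j\ne a$. Let $w^0$ be the minimizer of least Euclidean norm of $F_a$ on the hyperplane $\{w:(\Sigma w)_j=0\}$, and put $w^0=0$ if there is no minimizer.

The variables $\mathbf X^Tw$, for $w$ in this hyperplane, are jointly independent of $X_j$. Their sample values determine $w^0$. Conditionally on these values,
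$$(\hat\Sigma w^0)_j\sim N(0,\Sigma_{jj}\|w^0\|^2/m).$$
After excluding an event of probability at most $p^{-10}$, we thus have $|(\hat\Sigma w^0)_j|\le C\lambda_0\|w^0\|\le\lambda$.

For some multiplier $\mu$ and some $z^0\in\partial|w^0|_1$,
$$\hat\Sigma w^0-e_a+\lambda z^0+\mu\Sigma e_j=0. \tag{A.4}$$
Coordinate $j$ of this equation gives $|\mu|\Sigma_{jj}\le2\lambda$. Step 2 therefore applies to both $w^0$ and $\hat w_a$.

Put $\Delta=\hat w_a-w^0$. Subtract (A.4) from (A.2) and multiply by $\Delta$. Monotonicity of the subdifferential gives $\|\Delta\|^2\le\mu(\Sigma\Delta)_j$. By Cauchy–Schwarz and (A.3),
$$(\Sigma\Delta)_j^2\le\Sigma_{jj}\,\Delta^T\Sigma\Delta\le4\Sigma_{jj}\,\mu(\Sigma\Delta)_j\le8\lambda|(\Sigma\Delta)_j| .$$
Since $(\Sigma\Delta)_j=(\Sigma\hat w_a)_j$, this proves the bound $8\lambda$.

*Step 4: the $\ell_1$ error.* Now put $\Delta=\hat w_a-\theta_a$ and $s_a=\sum_i\min\{1,|\theta_{ia}|/\lambda\}$. We have $|\theta_a|_1\le\kappa^2/\lambda+\lambda s_a$, so $|\Delta|_1\le C/\lambda+\lambda s_a$. If $\lambda^2s_a\ge1$, this is at most $C\lambda s_a$.

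Otherwise $|\Delta|_1\le C/\lambda$, and Proposition 1(b) gives $\|\Delta\|^2\ge c|\Delta|_2^2-\lambda|\Delta|_1/2$. Let $T=\{i:|\theta_{ia}|>\lambda\}$. The inequality $F_a(\hat w_a)\le F_a(\theta_a)$ implies
$$\|\Delta\|^2+\lambda|\Delta|_1\le4\lambda|\Delta_T|_1+4\lambda|(\theta_a)_{T^c}|_1\le4\lambda\sqrt{s_a}\,|\Delta|_2+4\lambda^2s_a .$$
These two bounds again give $|\Delta|_1\le C\lambda s_a$. Summing over $a$ proves the last claim. We excluded at most $5p^2$ events, each of probability at most $p^{-10}$. ∎

**Proof of Theorem 2.** Condition on a first subsample for which Theorem 1 holds. By Proposition 1(a), $|((\hat\Sigma_2-\Sigma)\hat w_a)_a|\le C\lambda_0$ for all $a$. Hence the columns $w_a$ of $W$ and $r_a$ of $R=I-\Sigma W$ satisfy
$$|w_a|_2\le C,\qquad |r_a|_2\le C,\qquad |r_a|_\infty\le C\lambda .$$

By construction, every row of $K$ has Euclidean norm at most $C$, and $\|K-\Theta\|_1\le2\|\hat\Theta_0-\Theta\|_1\le C\lambda s_\lambda$. Consequently,
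$$|(K-\Theta)r_a|_2^2\le|(K-\Theta)r_a|_1\,|(K-\Theta)r_a|_\infty\le C\lambda^2s_\lambda ,$$
and so $|Kr_a|_2\le C(1+\lambda\sqrt{s_\lambda})$.

Let $Z_l=(\Sigma-\hat\Sigma_l)W$ for $l=3,4$. By (2.2) and (2.3),
$$\tilde\Theta-\Theta=W^TZ_3+R^T(K-\Theta)R+Z_3^TKR+R^TKZ_4+Z_3^TKZ_4 .$$
By (2.4), the second term has max norm at most $C\lambda^3s_\lambda$.

Apply Proposition 1(a) conditionally on the first two subsamples. The first term has max norm at most $C\lambda$, and the third and fourth have max norm at most $C\lambda(1+\lambda\sqrt{s_\lambda})$. Also $\|KZ_4\|_{\max}\le C\lambda$, so the columns of $KZ_4$ have norm at most $C\lambda\sqrt p$. Conditioning on the fourth subsample as well bounds the last term by $C\lambda^2\sqrt p$.

We may assume that $\lambda\le1/\kappa$, which gives $p\le s_\lambda$. Finally, $2\lambda^2\sqrt{s_\lambda}\le\lambda+\lambda^3s_\lambda$. We excluded at most $6p^2$ further events, each of probability at most $p^{-10}$. ∎

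**Proof of Proposition 2.** Let $S_j$ be the support of column $j$. Put $H=\{j:|S_j|>\sqrt s\}$ and $L=H^c$, so that $|H|\le\sqrt s$.

For $j\in L$, the nonzero part of $\theta_j$ is $(\Sigma_{S_jS_j})^{-1}e_j$. Estimate it from the first subsample by the unbiased multiple of its sample version, and call the result $k_j$. The inverse Wishart moment formulas give $\operatorname{var}(v^Tk_j)\le C|v_{S_j}|_2^2/n$. This handles all entries with an index in $L$. The same method estimates each entry of $\Sigma_{HH}^{-1}$ with variance at most $C/n$.

For the other entries, use $\Theta_{HH}=\Sigma_{HH}^{-1}+B^T\Theta_{LL}B$, where $B=\Sigma_{LH}\Sigma_{HH}^{-1}$. Let $K'$ be the $L\times L$ block formed from the $k_j$, and let $b,b'$ be columns of $B$. Their norms are at most $C$. Least squares on the second and third subsamples gives independent estimates $b+\xi$ and $b'+\xi'$. The errors are centered and have covariance matrices at most $(C/n)I$.

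We estimate $b^T\Theta_{LL}b'$ by $(b+\xi)^TK'(b'+\xi')$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$E\{b^T(K'-\Theta_{LL})b'\}^2\le\frac Cn\sum_{j\in L}|b_{S_j\cap L}|_2^2\le\frac{C\sqrt s}n .$$
Also $E\|K'-\Theta_{LL}\|_F^2\le Cs/n$. The terms linear in $\xi$ or $\xi'$ therefore have second moment at most $C(1+s/n)/n$, and $E(\xi^TK'\xi')^2\le C(p+s/n)/n^2$. Both bounds are at most $C\sqrt s/n$. ∎

### A.2. Proofs of the lower bounds

Both proofs construct two priors whose mixture laws are close in total variation (TV). We use the following facts.

First, if $\phi_\Gamma$ is the $N(0,\Gamma)$ density and $P,P'$ are symmetric with norms less than one, then
$$\int\phi_{I+P}\,\phi_{I+P'}/\phi_I=\det(I-PP')^{-1/2}. \tag{A.5}$$

Second, a diagonal entry can be turned into an off-diagonal one. Let $(Y,x)$ be Gaussian, with precision entry $t$ at $Y$, and let $Y'\sim N(0,1/t')$ be independent of it. Put
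$$X_1=(Y+Y')/\sqrt2,\qquad X_2=(Y-Y')/\sqrt2 . \tag{A.6}$$
Then the precision matrix of $(X_1,X_2,x)$ has $\theta_{12}=(t-t')/2$.

Third, let $\xi_i$ be independent Bernoulli$(\eta)$ variables. Let $(a_{ij})$ be symmetric and nonnegative, with zero diagonal and row sums at most one. Then
$$E\exp\Big(\sum_{ij}a_{ij}\xi_i\xi_j\Big)\le\exp\Big(e^4\eta^2\sum_{ij}a_{ij}\Big). \tag{A.7}$$
To see this, tilt the law by $\exp(u\sum a_{ij}\xi_i\xi_j)$, where $0\le u\le1$. Under the tilted law, the probability that $\xi_i=1$ given the other variables is at most $e^2\eta$. The derivative in $u$ of the log moment generating function is therefore at most $e^4\eta^2\sum a_{ij}$.

**Proof of Theorem 3.** All constants in this proof are absolute. Comparing $I$ with $I+cn^{-1/2}(e_1e_2^T+e_2e_1^T)$ shows that $c/\sqrt n$ is undetectable. We may therefore assume that $n$ and $p/n$ exceed a large constant. Set
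$$q=p-2,\qquad \rho=\frac nq,\qquad \bar d=\frac{\min\{p/n,\sqrt n\}}{200},\qquad \pi=\frac{\bar d}n,\qquad \tau=\frac\alpha{\sqrt n}.$$
Then $\bar d\ge1$ and $\rho\bar d\le1$. We first choose a large constant $L$, and then small constants $\alpha\le0.01/\sqrt L$ and $\beta$.

*Step 1: a hidden graph.* Include each of $q$ vertices in a set $A$ independently with probability $\rho$. Join each pair in $A$ independently with probability $\pi$, and let $B_0$ be the $q\times q$ adjacency matrix. Call $i$ bad if $|B_0^2e_i|_2^2>L\bar d^2$. Delete all edges at bad vertices to obtain $B$. If $|A|>2n$, set $B=0$.

Given $i\in A$, its degree has second moment at most $2\bar d^2$. Counting closed walks of length four gives
$$E\big(|B_0^2e_i|_2^2\mid i\in A\big)\le2\bar d^2+\bar d^2+\bar d^4/n\le4\bar d^2 .$$
By Markov's inequality and Cauchy–Schwarz, the expected number of edges at bad vertices is at most $n\bar d\sqrt{8/L}$. Binomial concentration and Markov's inequality now show that, with probability at least $0.95$,
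$$|A|\le2n,\qquad n\bar d/2\le\|B\|_1\le100n\bar d. \tag{A.8}$$

Every degree of $B$ is at most $\sqrt L\bar d$. Put $\vartheta=\sqrt L\tau\bar d\le0.01$, and define
$$G=(I-\tau B)^{-1},\qquad D=\operatorname{diag}(G),\qquad I+\Delta=D^{-1/2}GD^{-1/2},\qquad N=\tau^2B^2G^2 .$$
The Neumann series gives $1\le D_{ii}\le1+2\tau^2\deg(i)$. The matrix $\Delta$ has zero diagonal and is supported on $A\times A$. Entrywise, $0\le\Delta\le\tau BG\le\tau B+N$ and $\Delta^2\le N$. Moreover,
$$\|\Delta\|_2\le2\vartheta,\qquad |\Delta e_i|_2^2\le2\tau\vartheta,\qquad |Ne_i|_2^2\le2\tau^2\vartheta^2. \tag{A.9}$$

*Step 2: the hypotheses.* Let $b=\beta\mathbf 1_A/\sqrt n$ and $Y\sim N(0,1)$. Under the null, $x\mid Y\sim N(bY,I)$. Under the alternative, $x\mid Y\sim N(bY,I+\Delta)$. Apply (A.6) with $t'=1+|b|_2^2$.

Under the null, $\theta_{12}=0$. Under the alternative, on the event (A.8),
$$2\theta_{12}=b^TD^{1/2}(I-\tau B)D^{1/2}b-|b|_2^2\le-\frac{\beta^2}n(\tau-2\tau^2)\|B\|_1\le-\frac{\beta^2\tau\bar d}4 .$$
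Its magnitude is thus at least a constant times $\min\{p/n^{3/2},1\}$.

On (A.8), both precision matrices have at most $\|B\|_1+4|A|+2\le p$ nonzero off-diagonal entries. For small $\beta$, their eigenvalues lie in $[1/2,2]$. It is enough to show that the two mixture laws are within $0.3$ in TV.

*Step 3: revealing extra information.* Replace the variance of $Y'$ by $1/(1+\beta^2)$. This changes each mixture by at most $C\sqrt n\,E\big||b|_2^2-\beta^2\big|\le C\beta^2$ in TV, and $Y'$ can then be discarded.

Let $y\in\mathbb R^n$ be the sample of $Y$. The data matrix of $x$ can be written as $\Xi+H/\sqrt2$, where $\Xi=yb^T+H_0/\sqrt2$ and $H_0$ is an independent standard Gaussian matrix. The rows of $H$ are $N(0,I)$ under the null and $N(0,I+2\Delta)$ under the alternative.

Reveal $(y,\Xi,H)$. The law of $(y,\Xi)$ is the same under both hypotheses. Fix $y$ with $|y|_2^2\le2n$, which excludes an event of exponentially small probability. By (A.5), the conditional chi-square divergence satisfies
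$$1+\chi^2=E\det(I-4\Delta\Delta')^{-n/2}. \tag{A.10}$$
Here $A$ and $A'$ are independent draws from the posterior given $\Xi$, the two graphs are drawn independently on these sets, and $\Xi$ is averaged out.

After this averaging, the pairs $(1_{i\in A},1_{i\in A'})$ are independent and identically distributed. Let $\ell$ be the likelihood ratio of $i\in A$ against $i\notin A$ for column $i$ of $\Xi$, and let $E_0$ denote expectation when $i\notin A$. Then
$$P(i\in A\cap A')=E_0\frac{\rho^2\ell^2}{1-\rho+\rho\ell}\le\frac{\rho^2e^{4\beta^2}}{1-\rho}\le2\rho^2 .$$
Thus, given $(A,B)$, the set $T=A\cap A'$ retains the elements of $A$ independently, with a common probability at most $2\rho$.

*Step 4: the second moment.* Write $\Delta_T$ for the principal submatrix on $T$. The supports imply $\operatorname{tr}\{(\Delta\Delta')^k\}=\operatorname{tr}\{(\Delta_T\Delta'_T)^k\}$ for all $k\ge1$. Expanding the logarithm gives
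$$-\log\det(I-4\Delta\Delta')\le4\operatorname{tr}(\Delta_T\Delta'_T)+C\|\Delta_T\Delta'_T\|_F^2 .$$
Let $\sum_T$ denote summation over distinct $i,j\in T$. Separating the diagonal terms and using (A.9), we obtain
$$\|\Delta_T\Delta'_T\|_F^2=\operatorname{tr}\{(\Delta_T)^2(\Delta'_T)^2\}\le\sum\nolimits_TN_{ij}N'_{ij}+2\tau\vartheta\sum\nolimits_T\Delta_{ij}^2 .$$

If $|A|\le2n$, define
$$a_{ij}=\alpha^2\pi^2+nN_{ij}^2+n\tau\vartheta\Delta_{ij}^2\qquad\text{for distinct } i,j\in A.$$
In all other cases, put $a_{ij}=0$. By (A.9), the row sums are at most $6\alpha^2\bar d^2/n$. The logarithm of the integrand in (A.10) is at most
$$C\sum\nolimits_T\big\{\alpha^2B_{ij}B'_{ij}+n\tau B_{ij}N'_{ij}+n\tau B'_{ij}N_{ij}+a_{ij}+a'_{ij}\big\}.$$
By convexity of the exponential, we may treat the five sums separately, at the cost of enlarging $C$.

For the fourth sum, condition on $(A,B)$ and apply (A.7). For small $\alpha$,
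$$E\exp\Big(C\sum\nolimits_Ta_{ij}\Big)\le\exp(C'\alpha^2\rho^2\bar d^2)\le\exp(C'\alpha^2). \tag{A.11}$$
The fifth sum is symmetric to it.

For the first sum, condition on $A$ and $A'$. The sum vanishes if $|A|>2n$. Otherwise, the products $B_{ij}B'_{ij}$ for $i<j$ are bounded by independent Bernoulli$(\pi^2)$ variables. The conditional exponential moment is thus at most $\exp(C'\sum_T\alpha^2\pi^2)\le\exp(C'\sum_Ta_{ij})$.

For the second sum, condition on $(A,A',B')$. The sum vanishes if $|A'|>2n$. Otherwise, use $B\le B_0$ and $n\tau N'_{ij}\le\alpha^2$. The conditional exponential moment is at most
$$\exp\Big(C'\sum\nolimits_T\pi n\tau N'_{ij}\Big)\le\exp\Big(C'\sum\nolimits_Ta'_{ij}\Big),$$
because $\pi n\tau N'_{ij}=(\alpha\pi)(\sqrt nN'_{ij})$. The third sum is symmetric to the second.

All five sums are therefore controlled by (A.11), and $1+\chi^2\le\exp(C\alpha^2)$. Taking $\alpha$ and $\beta$ small completes the proof. ∎

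**Proof of Theorem 4.** Constants may now depend on $\epsilon$, and limits are taken as $n\to\infty$. Set
$$\delta=\min\{\epsilon,1\}/3,\qquad q=\lfloor n^{1+\delta}\rfloor,\qquad J=\lceil20/\delta\rceil,\qquad k=2J+1 .$$
We use $q+2$ variables and let the others be independent standard normals. Fix $0<\eta\le0.1$ with $4J\eta\sqrt{k+2}\le0.1$.

*Step 1: a dense pair of hypotheses.* Let $P_k$ be the adjacency matrix of the path on $k$ vertices. For $h\in\{0,1\}$, put $\Gamma_h=(3I+P_k+he_ke_k^T)/6$, so that $0\prec\Gamma_h\preceq I$. Draw a $q\times k$ standard Gaussian matrix $V$ once. Given $V$, each observation is
$$Y=\eta z_1+g,\qquad x=\eta Vz/\sqrt q+g',\qquad z\sim N(0,\Gamma_h), \tag{A.12}$$
with independent standard Gaussian errors. We claim that the two mixture laws are within $0.1+o(1)$ in TV.

Consider a more general experiment $\mathcal E(n_1,n_2;\Gamma,\Lambda,\gamma)$, where $n_1,n_2\le q$ and $0\preceq\Gamma,\Lambda\preceq I$. Independent matrices $Z$ and $V$ have $n_1$ and $n_2$ independent rows, with laws $N(0,\Gamma)$ and $N(0,\Lambda)$. We observe $\eta ZV^T/\sqrt q$ and $Z\gamma$, each with added standard Gaussian noise. Call the observed vector $y$. The mixture (A.12) is $\mathcal E(n,q;\Gamma_h,I,\eta e_1)$.

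Put
$$\sigma^2=1+\gamma^T\Gamma\gamma,\qquad \tilde\Gamma=\Gamma-\frac{\Gamma\gamma\gamma^T\Gamma}{\sigma^2},\qquad \tilde\gamma=\eta\sqrt{\frac{n_1}q}\,\frac{\Gamma\gamma}\sigma .$$
We have $Z=y(\Gamma\gamma)^T/\sigma^2+\tilde Z$, where $\tilde Z$ has independent $N(0,\tilde\Gamma)$ rows and is independent of $y$. Rotate the rows of the observed matrix by an orthogonal map, chosen as a function of $y$, that sends $y$ to $|y|_2e_1$. The signal in the first row becomes $V\tilde\gamma+\eta V\xi/\sqrt q$, where
$$\xi=(|y|_2-\sigma\sqrt{n_1})\,\Gamma\gamma/\sigma^2+\tilde z,\qquad \tilde z\sim N(0,\tilde\Gamma).$$
The vector $\xi$ is independent of $V$, and $E|\xi|_2^2\le k+2$. Deleting the mean shift $\eta V\xi/\sqrt q$ therefore costs at most $\eta\sqrt{k+2}$ in TV.

After this deletion, regard the first row as the new observed vector and transpose the other rows. The data then consist of $y\sim N(0,\sigma^2I)$ and an independent copy of $\mathcal E(n_2,n_1-1;\Lambda,\tilde\Gamma,\tilde\gamma)$.

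Apply this reduction $2J$ times. By induction, the following statements hold after $l\le2J$ reductions:

- The vector $\gamma$ is the same under both hypotheses and is supported on the first $l+1$ coordinates.
- Each covariance matrix is tridiagonal outside its leading block of order $l+1$.
- The hypotheses differ only in entry $(k,k)$ of one covariance matrix.

Indeed, for $l<2J$ the last coordinate of $\gamma$ is zero, so $\Gamma\gamma$ and $\sigma$ do not depend on $h$. In particular, each vector $y$ that is split off has the same law under both hypotheses. The total cost under the two hypotheses is at most $4J\eta\sqrt{k+2}\le0.1$.

Every two reductions multiply $|\gamma|_2$ by at most $\sqrt{n/q}$. At the end, $|\gamma|_2=O(n^{-10})$, so the last observed vector can be replaced by independent noise at cost $o(1)$.

The last observed matrix has size $(n-J)\times(q-J)$. Given $Z$, its columns are independent $N(0,I+\eta^2Z\Lambda Z^T/q)$ vectors. Condition on $\|Z\|_2^2\le4n$, which has probability $1-o(1)$. By (A.5), the chi-square divergence from pure noise satisfies
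$$1+\chi^2\le E\exp(\|Z^TZ'\|_F^2/q)\le(1+o(1))(1-8n/q)^{-k^2/2}\to1,$$
where $Z'$ is an independent copy of $Z$. This proves the claim.

*Step 2: the precision matrices.* For a $q\times k$ matrix $U$, let $L_U$ have first row $e_1^T$ and remaining rows $U/\sqrt q$. The precision matrix of (A.12) is
$$I-L_V(\eta^{-2}\Gamma_h^{-1}+L_V^TL_V)^{-1}L_V^T .$$
Let $D=I+e_1e_1^T$ and $B_h=(\eta^{-2}\Gamma_h^{-1}+D)^{-1}$, so that $\|B_h\|_2\le\eta^2$. Since $L_V^TL_V=D+O_P(q^{-1/2})$, the precision matrix is within $O_P(q^{-1/2})$ of $I-L_VB_hL_V^T$ in Frobenius norm. As $n/q\to0$, replacing it by the latter costs $o(1)$ in TV.

The precision entry at $Y$ is now the constant $t_h=1-(B_h)_{11}$. We have
$$B_h=D^{-1}-D^{-1}(\eta^2\Gamma_h+D^{-1})^{-1}D^{-1}.$$
The matrix $\eta^2\Gamma_0+D^{-1}$ is tridiagonal with nonzero adjacent entries, so its inverse has a nonzero $(1,k)$ entry. The Sherman–Morrison formula then gives $t_0\ne t_1$. Put $c_\epsilon=|t_1-t_0|/2$.

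*Step 3: adding a sparse background.* Set
$$\tau=n^{-1/2-\delta},\qquad \pi=n^{-1/2}\log^3n,\qquad \omega^2=n^{-(1+\delta)/2}.$$
Let $\nu_0$ put mass $1-\pi$ at zero and spread mass $\pi$ uniformly on $[-\tau,\tau]$.

For $|\mu|\le(\log^2n)/q$, there is a probability measure $\nu_\mu$ on $[-\tau,\tau]$ that has mass $1-\pi$ at $\mu$ and the same moments as $\nu_0$ of orders below $J$. To construct it, consider the functional
$$f\mapsto\pi^{-1}(1-\pi)\{f(0)-f(\mu/\tau)\}$$
on polynomials of degree below $J$. Let $g_\mu$ be the polynomial that represents it in the inner product of the uniform law on $[-1,1]$. Then $\sup_{[-1,1]}|g_\mu|\le C|\mu|/(\tau\pi)=O(1/\log n)$. We obtain $\nu_\mu$ by moving the atom of $\nu_0$ to $\mu$ and multiplying its continuous part by $1+g_\mu(t/\tau)$.

Let $Q$ be a symmetric $q\times q$ matrix with zero diagonal. Call a law $\nu$ of $Q$ *admissible* if the upper entries are independent and each has one of the laws $\nu_\mu$. These entries are centered, bounded by $\tau$, and have variance at most $\pi\tau^2$. The matrix Bernstein inequality gives
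$$E\|Q\|_2\le C\{(q\pi\tau^2\log n)^{1/2}+\tau\log n\}=o(\omega).$$
Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables then gives
$$\nu(\|Q\|_2>\omega/2)\le C\exp(-c\omega^2/\tau^2)=C\exp(-cn^{(1+3\delta)/2}). \tag{A.13}$$
See Vershynin (2018, Chapter 5) for both inequalities.

First draw all upper entries of $Q$ from $\nu_0$, independently of $V$. When $\|Q\|_2\le\omega$, replace each $x$ by $(I+Q)^{-1/2}x$. This randomization does not depend on $h$, so it cannot increase the TV distance. The precision matrix becomes
$$\Theta_h(U,Q)=\operatorname{diag}(1,I+Q)-L_UB_hL_U^T,\qquad U=(I+Q)^{1/2}V .$$
Given $Q$, the matrix $U$ has the density $f(U\mid Q)$ of $k$ independent $N(0,I+Q)$ columns.

With probability $1-o(1)$, $U$ belongs to the set $\mathcal U$ on which $\|U\|_2^2\le4q$ and every row $u_i$ has norm at most $\log n$. For $U\in\mathcal U$ and $\|Q\|_2\le\omega$, the eigenvalues of $\Theta_h(U,Q)$ lie in $[1/2,2]$.

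Fix $h$ and $U\in\mathcal U$. Write $p_\Theta$ for the density of a sample of size $n$ with precision matrix $\Theta$, and define
$$F(Q)=1\{\|Q\|_2\le\omega\}\,f(U\mid Q)\,p_{\Theta_h(U,Q)} .$$
Up to $o(1)$ in $L^1$, the mixture density is obtained by averaging $F$ over $Q$ and integrating over $U\in\mathcal U$.

The off-diagonal entries in the $x$ block of $\Theta_h(U,Q)$ are $Q_{ij}-\mu_{ij}$, where $\mu_{ij}=u_i^TB_hu_j/q$ and $|\mu_{ij}|\le(\log^2n)/q$. Changing the law of $Q_{ij}$ to $\nu_{\mu_{ij}}$ makes most of them zero. We show that this change hardly affects the mixture.

*Step 4: rare events.* For admissible $\nu$, let $\mathsf m(\nu)=\|\int F\,d\nu\|_{L^1}$. On $\|Q\|_2\le\omega$, the identity $\operatorname{tr}Q=0$ gives
$$\log\frac{f(U\mid Q)}{f(U\mid0)}=\zeta+O(q\omega^2),\qquad \zeta=\sum_{i<j}Q_{ij}u_i^Tu_j ,$$
where $q\omega^2\asymp n^{(1+\delta)/2}$. The summands of $\zeta$ are independent, centered and uniformly $o(1)$. Their total variance is at most $q^2\pi\tau^2\log^4n=o(q\omega^2)$. Hence $Ee^{2\zeta}\le\exp(q\omega^2)$.

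Chebyshev's inequality and (A.13) also give $\mathsf m(\nu)\ge f(U\mid0)\exp(-Cq\omega^2)$. Cauchy–Schwarz now yields
$$\nu(\mathcal B)\le C\exp(-cn^{(1+3\delta)/2})\quad\Longrightarrow\quad\int_{\mathcal B}\|F\|_{L^1}\,d\nu\le n^{-10}\,\mathsf m(\nu) \tag{A.14}$$
for every event $\mathcal B$ and all large $n$.

*Step 5: changing one entry at a time.* Suppose that the admissible laws $\nu$ and $\nu'$ differ only at the pair $\{i,j\}$. Write $Q=Q^\circ+tE_{ij}$, where $Q^\circ_{ij}=0$ and $E_{ij}=e_ie_j^T+e_je_i^T$. By (A.13) and (A.14), the region $\|Q^\circ\|_2>3\omega/4$ contributes at most $n^{-10}\{\mathsf m(\nu)+\mathsf m(\nu')\}$ to the two integrals of $F$.

Outside that region, the indicator in $F$ equals one for all real $|t|\le\tau$. The other two factors of $F$ extend analytically to complex $t$ with $|t|\le\omega^2$. We bound them on this disk.

The rows of $(I+Q^\circ)^{-1}U=U-Q^\circ(I+Q^\circ)^{-1}U$ have norm at most $\log n+C\omega\sqrt q$. The formula for a rank-two update of an inverse therefore gives
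$$|\log f(U\mid Q^\circ+tE_{ij})-\log f(U\mid Q^\circ)|\le C|t|(\log^2n+q\omega^2)\le C .$$
For the sample density, write $\Theta=\Theta_h(U,Q^\circ)$ and regard $E_{ij}$ as acting on the $x$ block. Its $L^1$ norm is
$$\left\{\frac{|\det(\Theta+tE_{ij})|}{\det(\Theta+(\operatorname{Re}t)E_{ij})}\right\}^{n/2}\le\exp(Cn|t|^2)\le C .$$

By Cauchy's estimate, for real $|t|\le\tau$ the Taylor polynomial of degree $J-1$ approximates $F$ in $L^1$ to within
$$C(\tau/\omega^2)^Jf(U\mid Q^\circ)\le Cn^{-10}f(U\mid Q).$$
This polynomial has the same integral under both laws of $t$. Consequently,
$$\Big\|\int F\,d\nu-\int F\,d\nu'\Big\|_{L^1}\le Cn^{-10}\{\mathsf m(\nu)+\mathsf m(\nu')\}. \tag{A.15}$$

Now change every entry from $\nu_0$ to $\nu_{\mu_{ij}}$, one at a time. There are at most $q^2\le n^4$ changes. By (A.15), all intermediate masses are within a factor $1+o(1)$ of the initial mass, and the total change in $\int F\,d\nu$ is $o(1)$ times that mass. These bounds are uniform in $U\in\mathcal U$.

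Under the final law, the number of pairs with $Q_{ij}\ne\mu_{ij}$ exceeds $\pi q^2$ with probability at most $\exp(-c\pi q^2)$. By (A.14), this event can be removed. Restrict the measure $f(U\mid Q)\prod_{i<j}\nu_{\mu_{ij}}(dQ_{ij})\,dU$ to the remaining pairs $(U,Q)$ with $U\in\mathcal U$ and $\|Q\|_2\le\omega$. Its mass is $1+o(1)$. After normalization, it is a prior whose mixture is within $o(1)$ in TV of the mixture in Step 3.

Finally, apply (A.6) with $t'=t_0$. Under the resulting priors, $\theta_{12}=0$ for $h=0$ and $|\theta_{12}|=c_\epsilon$ for $h=1$. The eigenvalues lie in $[1/2,2]$, and the number of nonzero off-diagonal entries is at most
$$2\pi q^2+4q+2\le n^{3/2+\epsilon}.$$
The two mixtures are within $0.1+o(1)$ in TV, so $c_\epsilon$ is undetectable. ∎
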